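# A SHORT PROOF OF GLOBAL CONVERGENCE FOR HAN'S FEASIBLE NEWTON-TYPE METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

Han (2004) proved that the whole sequence generated by his feasible Newton-type method converges to a solution of a solvable mixed complementarity problem with a continuous monotone mapping. He assumed bounded matrices and regularization parameters bounded from both sides. We give a short, self-contained proof that uses one descent inequality and one convergent subsequence, and never examines a rejected line search trial. Of the bounds on the matrices and parameters, it needs only the upper bound on the regularization parameters. We also give a direct proof of Han's local superlinear rate, under his assumptions of strict complementarity, a positive definite and Hölder continuous Jacobian, and a specific choice of parameters.

*Mathematics subject classification:* 65H10, 90C33.

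*Key words:* Mixed complementarity problems, Newton-type methods, Global convergence, Fejér monotonicity.

## 1. Introduction

Let $C=[l,u]\subseteq R^n$ be a box with $-\infty\le l_i<u_i\le+\infty$, and let $F:C\to R^n$ be continuous. The mixed complementarity problem (MCP) asks for a point $x^*\in C$ with

$$F(x^*)^\top(y-x^*)\ge0,\quad\forall y\in C. \tag{1}$$

Equivalently, $F_i(x^*)$ is nonnegative if $x_i^*=l_i$, zero if $l_i<x_i^*<u_i$, and nonpositive if $x_i^*=u_i$.

For monotone problems, a Newton method can be globalized by projecting onto hyperplanes that separate the iterate from the solutions. Solodov and Svaiter [8] did this for nonlinear complementarity problems and obtained convergence of the whole sequence without regularity assumptions. Han [2] combined their approach with the active set strategy of Kanzow [4]. His method keeps the iterates feasible and solves one reduced linear system per iteration. When the Newton point is rejected, it uses an extragradient line search of the type studied by Iusem and Svaiter [3].

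The main result of [2], Theorem 4.4 there, is that the iterates converge to a solution if $F$ is continuous and monotone, a solution exists, and the matrices $G^k$ and parameters $\mu_k$ of the method satisfy

$$\|G^k\|\le c_1,\qquad c_3\|e(x^k)\|^{\theta}\le\mu_k\le c_2. \tag{2}$$

Here $c_1,c_2,c_3,\theta$ are positive constants and $e$ is the natural residual. Existence of a solution is left implicit in that theorem and is stated in the conclusions of [2].

Han's proof is the only one of this theorem that we know. It first splits according to whether infinitely many Newton points are accepted, and then according to whether the residual has lower limit zero. In the last branch it shows that the stepsizes tend to zero, returns to the last rejected trial, and passes to a limit there. Each of the three branches ends with its own convergence argument. The rejected trial is a standard tool for such methods; see, for example, [1, Theorem 3.6].

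The proof given here is simpler in the following respects.

a). It examines one arbitrary cluster point. Neither of the two splittings is needed.

b). It does not analyze vanishing stepsizes or rejected trials. The continuity argument that makes the line search finite already bounds the stepsize from below near any non-solution.

c). One comparison handles both values of the Newton steplength. These are treated separately in [2], where the estimate later used for Newton steps, (23) there, is derived for only one of them.

d). The matrices $G^k$ do not enter the estimates. Of the three inequalities in (2), only $\mu_k\le c_2$ is used.

The tools are classical. The descent inequality is of the kind used in the hybrid proximal methods of Solodov and Svaiter [6, 7]. Fixing one successful trial stepsize at a cluster point, so as to obtain uniform progress nearby, is Polak's technique for Armijo methods in minimization [5]. Our contribution is the shorter argument obtained by combining them, and the weaker hypotheses that result.

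We write $\|\cdot\|$ for the Euclidean norm and $F'$ for the Jacobian. Index sets used as subscripts select subvectors and submatrices. Positive (semi)definite matrices need not be symmetric.

## 2. Preliminaries

The mapping $F$ is *monotone* if $(F(x)-F(y))^\top(x-y)\ge0$ for all $x,y\in C$. Let $[\cdot]^+$ be the orthogonal projection onto $C$. It is nonexpansive, and a point $q\in C$ equals $[w]^+$ exactly when

$$(w-q)^\top(y-q)\le0,\quad\forall y\in C. \tag{3}$$

Fix $\rho>0$ and define the residual

$$e(x)=x-[x-\rho^{-1}F(x)]^+,\quad x\in C.$$

It is continuous, and $x-te(x)\in C$ for $0\le t\le1$.

**Lemma 2.1.** *A point $x\in C$ solves (1) if and only if $e(x)=0$. Moreover,*

$$F(x)^\top e(x)\ge\rho\|e(x)\|^2,\quad\forall x\in C. \tag{4}$$

*Proof.* Use (3) with $w=x-\rho^{-1}F(x)$. Taking $q=x$ gives the first claim. Taking $q=x-e(x)$ and $y=x$ gives (4). $\square$

## 3. The Algorithm

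We restate Algorithm 3.1 of [2] with zero stopping tolerance. Evident misprints in its Steps 3 and 5 are corrected. The mapping $F^k$ in Step 4 is the regularized linearization, as in the proof of [2, Lemma 4.2].

**Algorithm 3.1** (Han).

**Step 0** *(Initialization).* Choose $x^0\in C$, $\sigma,\beta\in(0,1)$, $c,\rho>0$ and $0<\delta<\frac12\min_i(u_i-l_i)$. Set $k=0$.

**Step 1** *(Stopping test).* If $e(x^k)=0$, stop.

**Step 2** *(Active set).* Put $\delta_k=\min\{\delta,c\sqrt{\|e(x^k)\|}\}$. Let $\mathcal A_k$ consist of the indices $i$ for which $x_i^k$ is within $\delta_k$ of $l_i$ or $u_i$, and let $\mathcal I_k$ be its complement.

**Step 3** *(Newton point).* Choose a positive semidefinite matrix $G^k$ and $\mu_k>0$, and put

$$F^k(y)=F(x^k)+(G^k+\mu_kI)(y-x^k).$$

For $i\in\mathcal A_k$, let $z_i^k$ be the bound within $\delta_k$ of $x_i^k$. Find the other components of $z^k$ from the linear system $F^k(z^k)_{\mathcal I_k}=0$.

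**Step 4** *(Newton step).* Test whether

$$z^k\in C,\qquad F^k(z^k)^\top(y-z^k)\ge0,\quad\forall y\in C, \tag{5}$$

which is a componentwise sign check, and whether

$$\|F(z^k)-F(x^k)-G^k(z^k-x^k)\|\le\sigma\mu_k\|z^k-x^k\|. \tag{6}$$

If both hold, set

$$v_k=F(z^k)-F^k(z^k),\qquad \alpha_k=\max\left\{\frac1{\mu_k},\ \frac{v_k^\top(x^k-z^k)}{\|v_k\|^2}\right\},$$

and go to Step 6.

**Step 5** *(Line search step).* Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with

$$F(x^k-te(x^k))^\top e(x^k)\ge\sigma\rho\|e(x^k)\|^2. \tag{7}$$

Set $z^k=x^k-t_ke(x^k)$, $v_k=F(z^k)$ and $\alpha_k=v_k^\top(x^k-z^k)/\|v_k\|^2$.

**Step 6** *(Projection).* Set $x^{k+1}=[x^k-\alpha_kv_k]^+$, increase $k$ by one, and return to Step 1.

Write $s^k=x^k-z^k$, where $z^k$ is the point finally used in iteration $k$. We record three direct consequences of the definitions. At every step, $z^k\in C$ and

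$$v_k^\top(z^k-y)\ge F(z^k)^\top(z^k-y),\quad\forall y\in C. \tag{8}$$

For a Newton step this is (5), and for a line search step it is an equality. At a Newton step, (6) reads

$$\|s^k-v_k/\mu_k\|\le\sigma\|s^k\|. \tag{9}$$

At a line search step, (7) gives

$$v_k^\top s^k\ge\sigma\rho\,t_k\|e(x^k)\|^2. \tag{10}$$

If the method stops, it does so at a solution by Lemma 2.1. From now on we assume that it does not stop.

## 4. Global Convergence

The first lemma serves both to define the method and to prove its convergence.

**Lemma 4.1.** *Let $F$ be continuous, and let $\hat x\in C$ not be a solution. There is $\tau>0$ such that every line search started sufficiently near $\hat x$ ends with $t_k\ge\tau$. Furthermore, Algorithm 3.1 is well defined, and $\alpha_k>0$ for all $k$.*

*Proof.* By Lemma 2.1 and $\sigma<1$, the inequality

$$F(x-te(x))^\top e(x)>\sigma\rho\|e(x)\|^2$$

holds at $x=\hat x$, $t=0$. By continuity it holds at $x=\hat x$ for some $t=\tau=\beta^m$, and then, with this $\tau$, at all $x\in C$ near $\hat x$. This proves the first claim.

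Taking $\hat x=x^k$ shows that Step 5 is finite, and (10) then gives $v_k\ne0$ and $\alpha_k>0$. The system in Step 3 has a positive definite matrix. At a Newton step $s^k\neq0$, since otherwise $x^k$ would be a solution by (5). Hence $v_k\ne0$ by (9), and $\alpha_k\ge1/\mu_k>0$. $\square$

We measure the progress of either kind of step by

$$\Delta_k=\|s^k\|^2-\|s^k-\alpha_kv_k\|^2 .$$

The function $\alpha\mapsto\|s^k-\alpha v_k\|$ is minimized at $\alpha=v_k^\top s^k/\|v_k\|^2$. At a Newton step, $\alpha_k$ is either this minimizer or $1/\mu_k$, so

$$\|s^k-\alpha_kv_k\|\le\|s^k-v_k/\mu_k\|. \tag{11}$$

At a line search step, $\alpha_k$ is the minimizer. Together with (9), this gives

$$\Delta_k\ge(1-\sigma^2)\|s^k\|^2\ \ \text{(Newton step)},\qquad \Delta_k=\frac{(v_k^\top s^k)^2}{\|v_k\|^2}\ \ \text{(line search step)}. \tag{12}$$

**Lemma 4.2.** *Let $F$ be continuous and monotone. For every solution $x^*$ and every $k$,*

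$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\Delta_k. \tag{13}$$

*In particular, if a solution exists, then $\{x^k\}$ is bounded and $\Delta_k\to0$.*

*Proof.* By (8), monotonicity and (1),

$$v_k^\top(z^k-x^*)\ge F(z^k)^\top(z^k-x^*)\ge F(x^*)^\top(z^k-x^*)\ge0.$$

Thus $v_k^\top(x^k-x^*)\ge v_k^\top s^k$. Since the projection is nonexpansive,

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*-\alpha_kv_k\|^2\le\|x^k-x^*\|^2-2\alpha_kv_k^\top s^k+\alpha_k^2\|v_k\|^2,$$

which is (13). The last claim follows because $\Delta_k\ge0$ by (12). $\square$

The following theorem contains [2, Theorem 4.4].

**Theorem 4.3.** *Let $F$ be continuous and monotone on $C$, and let (1) have a solution. If $\{\mu_k\}$ is bounded above, then the sequence $\{x^k\}\subseteq C$ generated by Algorithm 3.1 converges to a solution of (1).*

*Proof.* By Lemma 4.2, $\Delta_k\to0$ and some subsequence $\{x^k\}_{k\in K}$ converges to a point $\hat x\in C$. Suppose that $\hat x$ is not a solution, so that $e(\hat x)\ne0$.

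At a line search step with large index $k\in K$, (12), (10) and Lemma 4.1 give

$$\sqrt{\Delta_k}\,\|F(z^k)\|=v_k^\top s^k\ge\sigma\rho\tau\|e(x^k)\|^2.$$

The right side stays away from zero. The factor $\|F(z^k)\|$ stays bounded, since $z^k\in C$ and $\|z^k-x^k\|\le\|e(x^k)\|$. As $\Delta_k\to0$, every sufficiently large $k\in K$ must therefore be a Newton step.

Along $K$ we now have $s^k\to0$ by (12), so $z^k\to\hat x$. By (9), also $\|v_k\|\le(1+\sigma)\mu_k\|s^k\|\to0$. In the limit, (8) says that $\hat x$ solves (1), a contradiction.

Thus $\hat x$ is a solution. By (13), $\|x^k-\hat x\|$ is nonincreasing. It tends to zero along $K$, and hence $x^k\to\hat x$. $\square$

**Remark 4.4.** The upper bound on $\mu_k$ cannot simply be omitted. Take $C=R$, $F(x)=x$, $G^k=1$, $\mu_k=2^k$ and $x^0=1$. Every Newton point is accepted, and $x^{k+1}=x^k/(1+2^{-k})$. The limit is positive, whereas the only solution is $0$.

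## 5. Local Convergence

Inequality (11) also gives a direct proof of Han's local result [2, Theorem 5.4]. This section plays no part in the proof of Theorem 4.3. A solution $x^*$ is *strictly complementary* if $F_i(x^*)\ne0$ whenever $x_i^*\in\{l_i,u_i\}$.

**Theorem 5.1.** *Let $F$ be continuous and monotone on $C$, and let $x^*$ be a strictly complementary solution. Suppose that, near $x^*$, the Jacobian $F'$ exists and is Hölder continuous of degree $p\in(0,1]$, and that $J=F'(x^*)$ is positive definite. Let $\mu_k=\|e(x^k)\|^\theta$ with $0<\theta<p$, and let $G^k=F'(x^k)$ for all large $k$. Then $x^k\to x^*$, all but finitely many steps are Newton steps, and*

$$\|x^{k+1}-x^*\|=O\big(\|x^k-x^*\|^{1+\min\{\theta,\,p-\theta\}}\big).$$

*Proof.* If $x^*+h$ is a solution, the nondecreasing function $\lambda\mapsto F(x^*+\lambda h)^\top h$ is nonnegative at $0$ and nonpositive at $1$. It is therefore constant on $[0,1]$, so $h^\top Jh=0$ and $h=0$. Thus $x^*$ is the only solution. Lemma 4.2 bounds $\{x^k\}$, and hence $\{\mu_k\}$, so $x^k\to x^*$ by Theorem 4.3.

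Put $r_k=\|x^k-x^*\|$ and take $k$ large. Let $\mathcal A$ be the set of indices at which $x^*$ is on a bound, and let $\mathcal I$ be its complement. Strict complementarity and $F(x^*)_{\mathcal I}=0$ give

$$e(x^k)_{\mathcal A}=(x^k-x^*)_{\mathcal A},\qquad \rho\,e(x^k)_{\mathcal I}=F(x^k)_{\mathcal I}=(J(x^k-x^*))_{\mathcal I}+o(r_k).$$

Since $J_{\mathcal{II}}$ is nonsingular, $\|e(x^k)\|$ lies between two fixed positive multiples of $r_k$. Hence $\mu_k$ has exact order $r_k^\theta$, and $r_k\le\delta_k\to0$. It follows that $\mathcal A_k=\mathcal A$ and that the Newton point of Step 3 satisfies $z^k_{\mathcal A}=x^*_{\mathcal A}$.

By Hölder continuity, there is $L$ such that

$$\|F(y)-F(x^k)-G^k(y-x^k)\|\le L\|y-x^k\|^{1+p} \tag{14}$$

for $y\in C$ near $x^*$. In particular, $F^k(x^*)=F(x^*)+O(r_k^{1+\theta})$. Since $F^k(z^k)_{\mathcal I}=0=F(x^*)_{\mathcal I}$,

$$(G^k_{\mathcal{II}}+\mu_kI)(z^k-x^*)_{\mathcal I}=-F^k(x^*)_{\mathcal I}=O(r_k^{1+\theta}).$$

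The matrix on the left tends to $J_{\mathcal{II}}$, so $\|z^k-x^*\|=O(r_k^{1+\theta})$.

Consequently, the components $z_i^k$ with $i\in\mathcal I$ lie strictly between their bounds, and $F^k(z^k)\to F(x^*)$. Strict complementarity now gives (5). Also $\|z^k-x^k\|=O(r_k)$, so by (14) the left side of (6) is

$$O(r_k^{p-\theta})\,\mu_k\|z^k-x^k\|.$$

Thus (6) holds and the Newton point is accepted. The same estimate gives $\|s^k-v_k/\mu_k\|=O(r_k^{1+p-\theta})$. Finally, by nonexpansiveness and (11),

$$r_{k+1}\le\|z^k-x^*\|+\|s^k-\alpha_kv_k\|=O(r_k^{1+\theta})+O(r_k^{1+p-\theta}).\qquad\square$$

## 6. Conclusions

For a solvable MCP with a continuous monotone mapping, Han's method converges whenever its regularization parameters are bounded above. The reason is that a line search step near a non-solution makes a fixed amount of progress, while Newton steps with vanishing progress can accumulate only at solutions. Neither a bound on the positive semidefinite matrices $G^k$ nor a lower bound on the positive parameters $\mu_k$ is required.
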